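# Exact Price of Dependence: Reducing Stochastic Submodular Maximization with Dependent Items to Independent Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a dependent prior costs in stochastic submodular maximization when the utility is not fixed in advance. We show that the answer is given by Tang's degree of independence evaluated on additive utilities only. This number, $\lambda$, says that no observation makes a non-null state more than $1/\lambda$ times as likely. For every class of constraints closed under adding parallel copies and free items, the worst adaptivity gap is exactly $1/\lambda$ times the worst gap for independent items. It is therefore $2/\lambda$ for prefix-closed constraints and $\frac{e}{(e-1)\lambda}$ for matroids. For matroids, a polynomial-time non-adaptive policy achieves ratio $\lambda(1-1/e)-\epsilon$ against the optimal adaptive policy. Any larger constant is NP-hard, even for adaptive policies under a cardinality constraint. Finally, $\lambda$ determines the adaptivity gap of independent copies of any given prior to within a factor of two.

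## 1. Introduction

In stochastic submodular maximization, items have random states, picking an item reveals its state, and the reward is a monotone submodular function of the revealed states. For example, the items may be sensors whose coverage is known only after deployment. The adaptivity gap measures what is lost by committing to all items in advance. With independent states, it is $e/(e-1)$ for matroids (Asadpour and Nazerzadeh 2016) and $2$ for prefix-closed constraints (Bradac et al. 2019). With arbitrary dependence it is unbounded (Asadpour and Nazerzadeh 2016).

Guarantees for the problem with dependent items (SSMDI) have rested on joint conditions on the prior and the utility. This is so for adaptive submodularity (Golovin and Krause 2011) and the adaptive submodularity ratio (Fujii and Sakaue 2019). The closest work is that of Tang (2019), who defines two degrees of independence, $\kappa$ and $\gamma$. He obtains ratio $1-e^{-\kappa/2}-o(1)$ for matroids and gap at most $1+1/\gamma$ for prefix-closed constraints. Although written as functions of the prior, both parameters depend on the utility, and both can vanish for a nearly independent prior. For mechanism design and online problems, Cai and Oikonomou (2021) and Gao et al. (2025) use a condition on the prior alone. They study Markov random fields, whose conditional probabilities are bounded both above and below. This excludes priors in which one state rules out another.

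In this paper, we ask for the price of the prior itself: which priors have a small gap for all utilities, and how small is it? Let $\lambda$ be the least value of $\kappa$ over additive utilities. Compared with independent items that have the same marginals, dependence has two effects. It lets an adaptive policy predict states, and it makes the items of a fixed set overlap. Each effect can be worth a factor of $1/\lambda$, and additive utilities do not see the second. We show that the factor is nevertheless paid exactly once (Theorem 2), whatever the independent gap of the constraint class may be. We also prove ratio $\lambda(1-1/e)-\epsilon$ for matroids (Theorem 1), a converse for every individual prior (Theorem 3), and a matching hardness result for adaptive policies (Theorem 4). The main tool is a sharp bound on how far dependence can lower a submodular expectation. It complements Agrawal et al. (2012), who bound how far dependence can raise it, and Qiu and Singla (2022), who show that suitable negative dependence does not lower it.

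## 2. Preliminaries

### 2.1. Submodular Function and Multilinear Extension

We write $A+u$ and $A-u$ for adding and removing an element, and $f(u\mid A)=f(A+u)-f(A)$. A set function $f$ is monotone and submodular if $f(u\mid A)\ge f(u\mid A')\ge0$ for all $u$ and all $A\subseteq A'$. All our set functions vanish on $\emptyset$.

Let $g$ be such a function on subsets of $E$. For $\mathbf x\in[0,1]^E$, let $R$ contain each $v$ independently with probability $x_v$. The multilinear extension $F(\mathbf x)=\mathbb E[g(R)]$ satisfies
$$\partial_vF(\mathbf x)=\mathbb E[g(R+v)-g(R-v)].$$
With $M=\max_v g(\{v\})$, every marginal value of $g$ lies in $[0,M]$, and every second partial derivative of $F$ lies in $[-M,0]$.

## 3. Notations and Problem Formulation

### 3.1. Items and States

There is a set $E$ of $m$ items and a finite set $O$ of states. The states $(\Phi_v)_{v\in E}$ have a joint law $\mathcal D$, and $\mu_v$ is the law of $\Phi_v$. For $S\subseteq E$, let $\Phi_S=\{(v,\Phi_v):v\in S\}$.

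We include in $O$ a *null state* $\bot$, which stands for a failed item and never adds utility. A prior need not use it, so this loses no generality. We assume that some item is not surely null.

### 3.2. Utility Function and Problem Formulation

The utility $f:2^{E\times O}\to\mathbb R_{\ge0}$ is monotone and submodular, with $f(\{(v,\bot)\})=0$ for all $v$. The function $g(S)=\mathbb E[f(\Phi_S)]$ is then monotone and submodular, and $F$ denotes its multilinear extension.

A constraint $\mathcal I$ is a prefix-closed family of sequences of distinct items. A downward-closed family of sets is the special case in which order is irrelevant. A policy is a decision tree whose picks always form a sequence in $\mathcal I$, and it earns $f$ of the pairs it observes. Let $\mathrm{OPT}$ be the largest expected utility of a policy, and let $\mathrm{NA}=\max_{S\in\mathcal I}g(S)$. Randomization increases neither quantity. The *adaptivity gap* is $\mathrm{OPT}/\mathrm{NA}$. We ignore instances with $\mathrm{NA}=0$, since they have $\mathrm{OPT}=0$.

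### 3.3. Additive Degree of Independence

**Definition 1 (Additive Degree of Independence).** Let
$$\lambda(\mathcal D)=\min\ \frac{\mu_v(o)}{\Pr[\Phi_v=o\mid\Phi_V=\phi_V]},$$
where the minimum ranges over $v\in E$, $o\ne\bot$, $V\subseteq E-v$ and $\phi_V$ with $\Pr[\Phi_v=o,\Phi_V=\phi_V]>0$.

We have $0<\lambda(\mathcal D)\le1$. Conditional probabilities average to the marginal, so $\lambda(\mathcal D)=1$ exactly when the items are independent. If $\bot$ is unused, $\log(1/\lambda(\mathcal D))$ is the largest max-information (Dwork et al. 2015) between one item and the rest.

Throughout, $0<\lambda\le\lambda(\mathcal D)$. We use the definition in two ways. First, every conditional law of $\Phi_v$ given other items lies in the polytope
$$\mathcal Q_v=\{p\text{ a distribution on }O:\ \lambda p(o)\le\mu_v(o)\text{ for all }o\neq\bot\}.$$
Second, by Bayes' rule, for $h\ge0$, $v\notin V$ and $o\ne\bot$ with $\mu_v(o)>0$,
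$$\lambda\,\mathbb E[h(\Phi_V)\mid\Phi_v=o]\le\mathbb E[h(\Phi_V)].\tag{1}$$

To explain the name, recall that Tang's $\kappa$ is the minimum, over $v$, over $S,V\subseteq E-v$ and over $\phi_V$, of
$$\frac{g(S+v)-g(S)}{\sum_o\Pr[\Phi_v=o\mid\Phi_V=\phi_V]\ \mathbb E[f((v,o)\mid\Phi_S)]},$$
with $0/0=1$. For additive $f$, this ratio is at least $\lambda(\mathcal D)$. Equality is attained by putting all weight on a minimizing pair $(v,o)$. His $\gamma$ is the least ratio between the expectations of $f((v,\Phi_v)\mid\phi_V\cup\phi'_V)$ conditioned on $\Phi_V=\phi_V$ and on $\Phi_V=\phi'_V$.

Here are three examples.

* *Outages.* Draw independent states. Independently of them, draw an arbitrary random set of items and make these items null. If each item is spared with probability at least $\lambda$, then $\lambda(\mathcal D)\ge\lambda$.
* *Markov random fields.* Maximum weighted degree $\Delta$ implies $\lambda(\mathcal D)\ge e^{-4\Delta}$ (Cai and Oikonomou 2021).
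* *Conflicting states.* A uniform proper $c$-coloring of a graph of maximum degree $d<c$ has $\lambda(\mathcal D)\ge1-d/c$, because every vertex always has at least $c-d$ available colors.

The last example separates $\lambda$ from $\kappa$ and $\gamma$. Take two disjoint edges $vv'$ and $ww'$. Pay one unit if the observed set contains $(v,1)$ or some $(v',o)$ with $o\in\{2,\dots,c\}$. Pay another unit if it contains $(w,1)$. Item $v$ with $S=\{v'\}$ and $V=\emptyset$ gives $\kappa=0$. Item $w$ with $V=\{w'\}$ and colors $1$ and $2$ gives $\gamma=0$. Yet $\lambda(\mathcal D)=1-1/c$. For other utilities, $\kappa$ and $\gamma$ can exceed $\lambda(\mathcal D)$, so the parameters are incomparable on a single instance.

## 4. Algorithm Design

In this section and the next, $\mathcal I$ is downward-closed, we can optimize linear functions over $P_{\mathcal I}=\mathrm{conv}\{\mathbf 1_S:S\in\mathcal I\}$, and we have an oracle for $g$. We discard items that belong to no feasible set, so that $M\le\mathrm{OPT}$. The policy is the optimistic continuous greedy algorithm of Tang (2019), a variant of the algorithm of Calinescu et al. (2011). We change only its step size and sample count. It does not need to know $\lambda$.

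**Stage 1: Optimistic Continuous Greedy.** Fix $\epsilon>0$. Set $\delta=1/\lceil m^2/\epsilon\rceil$ and $\mathbf y(0)=\mathbf 0$. For $t=0,\delta,\dots,1-\delta$:

1. For each $v$, let $w_v$ be the average of $g(R+v)-g(R-v)$ over $\lceil m^2/\epsilon^2\rceil$ independent sets $R$ drawn according to $\mathbf y(t)$.
2. Choose $\mathbf z\in P_{\mathcal I}$ maximizing $\langle\mathbf w,\mathbf z\rangle$.
3. Set $\mathbf y(t+\delta)=\mathbf y(t)+\delta\mathbf z$.

**Stage 2: Rounding.** Round $\mathbf y(1)\in P_{\mathcal I}$ to a feasible set $S$ with $\mathbb E[g(S)]\ge\alpha F(\mathbf y(1))$, and pick $S$. Pipage rounding gives $\alpha=1$ for matroids (Calinescu et al. 2011). Contention resolution gives a constant $\alpha$ for many other constraints (Chekuri et al. 2014).

## 5. Performance Analysis

**Theorem 1.** *If $\lambda(\mathcal D)\ge\lambda>\epsilon$, the non-adaptive policy above has expected utility at least $\alpha(1-1/e)(\lambda-\epsilon)\,\mathrm{OPT}$.*

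All our upper bounds on the gap come from one potential. For a fixed set of pairs $A\subseteq E\times O$ and a set of items $S$, define
$$G(A,S)=\mathbb E[f(A\cup\Phi_S)]-(1-\lambda)f(A).$$
The expectation is under $\mathcal D$ and is not conditioned on $A$. Thus
$$G(\emptyset,S)=g(S),\qquad G(A,S)\ge G(A,\emptyset)=\lambda f(A).\tag{2}$$

**Lemma 1.** *For all $A$ and $S$, all $v\notin S$, and all $p\in\mathcal Q_v$,*
$$\mathbb E_{o\sim p}[G(A+(v,o),S)]\le G(A,S+v).$$

*Proof:* Fix $o\ne\bot$ with $\mu_v(o)>0$, and write $u=(v,o)$. Put
$$h(\Phi_S)=f(u\mid A)-f(u\mid A\cup\Phi_S),\qquad c_o=\mathbb E[f(u\mid A\cup\Phi_S)\mid\Phi_v=o].$$
Submodularity gives $h\ge0$, and monotonicity gives $c_o\ge0$. By (1),
$$\begin{aligned}
G(A+u,S)-G(A,S)&=\lambda f(u\mid A)-\mathbb E[h(\Phi_S)]\\
&\le\lambda f(u\mid A)-\lambda\,\mathbb E[h(\Phi_S)\mid\Phi_v=o]=\lambda c_o.
\end{aligned}$$
The null state leaves $G$ unchanged, and a non-null state with $\mu_v(o)=0$ has $p(o)=0$. Summing over the remaining states,
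$$\mathbb E_{o\sim p}[G(A+(v,o),S)]-G(A,S)\le\sum_o\lambda p(o)c_o\le\sum_o\mu_v(o)c_o.$$
The last sum equals $G(A,S+v)-G(A,S)$. $\square$

*Proof of Theorem 1:* Let $y^\diamond_v$ be the probability that an optimal policy picks $v$, so that $\mathbf y^\diamond\in P_{\mathcal I}$. We first show that every $\mathbf x\in[0,1]^E$ satisfies
$$\lambda\,\mathrm{OPT}\le F(\mathbf x)+\langle\mathbf y^\diamond,\nabla F(\mathbf x)\rangle.\tag{3}$$

Fix $R\subseteq E$. Consider a node, reached with positive probability, at which the policy has observed $A$ and picks $v$. The node is reached exactly when the earlier items have the states recorded in $A$. Hence the conditional law $p$ of $\Phi_v$ lies in $\mathcal Q_v$, and
$$\begin{aligned}
\mathbb E_{o\sim p}[G(A+(v,o),R)]-G(A,R)
&\le\mathbb E_{o\sim p}[G(A+(v,o),R-v)]-G(A,R-v)\\
&\le G(A,R+v)-G(A,R-v)\\
&\le g(R+v)-g(R-v).
\end{aligned}$$
The first and third inequalities use submodularity, and the second is Lemma 1. Weight each node by the probability of reaching it, and sum. The left side telescopes along every run, so (2) gives
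$$\lambda\,\mathrm{OPT}-g(R)\le\sum_vy_v^\diamond\,\bigl(g(R+v)-g(R-v)\bigr).$$
Averaging over $R$ drawn according to $\mathbf x$ proves (3).

We now bound the progress in one round. Write $\mathbf y=\mathbf y(t)$. Then
$$\begin{aligned}
F(\mathbf y+\delta\mathbf z)-F(\mathbf y)
&\ge\delta\langle\mathbf z,\nabla F(\mathbf y)\rangle-\delta^2m^2M/2\\
&\ge\delta\langle\mathbf y^\diamond,\nabla F(\mathbf y)\rangle-\delta\|\mathbf w-\nabla F(\mathbf y)\|_1-\delta\epsilon M/2.
\end{aligned}$$
The first inequality is Taylor's formula. The second uses $\langle\mathbf w,\mathbf z-\mathbf y^\diamond\rangle\ge0$ and $\|\mathbf z-\mathbf y^\diamond\|_\infty\le1$.

Given $\mathbf y$, each $w_v$ is unbiased and has standard deviation at most $\epsilon M/(2m)$. The expected $\ell_1$ error is therefore at most $\epsilon M/2$. Using (3) and $M\le\mathrm{OPT}$,
$$\mathbb E[F(\mathbf y(t+\delta))]\ge(1-\delta)\,\mathbb E[F(\mathbf y(t))]+\delta(\lambda-\epsilon)\mathrm{OPT}.$$
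Since $(1-\delta)^{1/\delta}\le1/e$, induction yields $\mathbb E[F(\mathbf y(1))]\ge(1-1/e)(\lambda-\epsilon)\mathrm{OPT}$. Rounding contributes the factor $\alpha$. $\square$

Letting $\epsilon\to0$ gives a bound on the gap.

**Corollary 1.** *Under a matroid constraint, the adaptivity gap is at most $\frac{e}{(e-1)\lambda}$.*

## 6. Adaptivity Gap of SSMDI with General Constraints

We now determine the gap for whole classes of constraints, including classes that have no useful relaxation.

**Definition 2 (Closed Class).** A class $\mathcal C$ of constraints is *closed* if it is preserved by two operations.

* *Parallel copies.* Replace each item by finitely many copies. A sequence is feasible if replacing copies by originals gives a feasible sequence. In particular, it uses at most one copy of each item.
* *Free items.* Add new items. A sequence is feasible if deleting the new items gives a feasible sequence.

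Matroids, intersections of $k$ matroids, matchings in multigraphs, downward-closed constraints and prefix-closed constraints all form closed classes.

Let $\Gamma(\mathcal C,\lambda)$ be the supremum of the gap over instances with $\mathcal I\in\mathcal C$ and $\lambda(\mathcal D)\ge\lambda$. Thus $\Gamma(\mathcal C,1)$ is the gap for independent items.

**Theorem 2.** *For every closed class $\mathcal C$ and every $\lambda\in(0,1]$,*
$$\Gamma(\mathcal C,\lambda)=\frac{\Gamma(\mathcal C,1)}{\lambda}.$$

### 6.1. Upper Bound

We compare the prior with independent items that may use any laws from the sets $\mathcal Q_v$. The proof exchanges one item at a time, as Qiu and Singla (2022) do for negative dependence. Here the exchange is made inside $G$.

**Lemma 2.** *Let $S\subseteq E$. Let $(\Psi_v)_{v\in S}$ be independent, with the law of $\Psi_v$ in $\mathcal Q_v$. Then*
$$\mathbb E[f(\Phi_S)]\ge\lambda\,\mathbb E[f(\Psi_S)].$$

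*Proof:* Order $S$, and let $S_i$ consist of its first $i$ items. Put $H_i=\mathbb E[G(\Psi_{S\setminus S_i},S_i)]$. Condition on $A=\Psi_{S\setminus S_i}$, and apply Lemma 1 to $S_{i-1}$ and the $i$th item. This gives $H_{i-1}\le H_i$. By (2), $H_0=\lambda\,\mathbb E[f(\Psi_S)]$ and $H_{|S|}=g(S)$. $\square$

*Proof of the upper bound in Theorem 2:* Given an instance, build an independent *surrogate* as follows. Replace $v$ by one parallel copy for each vertex $p$ of $\mathcal Q_v$, and give that copy the law $p$. The utility identifies copies with their originals and applies $f$. It is again monotone and submodular. Denote the values of the surrogate by $\widehat{\mathrm{OPT}}$ and $\widehat{\mathrm{NA}}$.

Every policy for the original instance can be simulated in the surrogate. Suppose the policy asks for $v$. Its conditional law under $\mathcal D$, given the simulated history, lies in $\mathcal Q_v$ and is a convex combination of vertices. Draw a vertex with these weights, pick the corresponding copy, and report its state. The simulated history has the correct law, so $\mathrm{OPT}\le\widehat{\mathrm{OPT}}$.

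A feasible sequence of the surrogate projects to a feasible sequence of the original instance. By Lemma 2, the projection keeps at least a $\lambda$ fraction of the value. Hence
$$\mathrm{OPT}\le\widehat{\mathrm{OPT}}\le\Gamma(\mathcal C,1)\,\widehat{\mathrm{NA}}\le\frac{\Gamma(\mathcal C,1)}{\lambda}\,\mathrm{NA}.\qquad\square$$

The surrogate has at most $m|O|2^{|O|}$ items, and it depends on the prior only through the marginals and $\lambda$. For a bounded number of states, the reduction is therefore efficient. Any non-adaptive $\rho$-approximation to the adaptive optimum for independent items becomes a $\lambda\rho$-approximation, with no further knowledge of the correlations.

Lemma 2 fails by an unbounded factor for maxima of additive functions. Take many independent blocks of $n$ items. In each block, with probability $1/2$ one uniformly chosen item is active, and all other items are null. Then $\lambda(\mathcal D)\ge1/2$, and the largest number of active items in a block is at most $1$. For independent items with the same marginals, its expectation tends to $n$ as the number of blocks grows.

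### 6.2. Lower Bound

Assume $\lambda<1$. Asadpour and Nazerzadeh (2016) obtain an unbounded gap from one item that names the only valuable item. We spread such information over many weak hints, and we add a common switch that controls $\lambda$.

**Definition 3 (Hidden-Group Instance).** Take a base instance with independent items and laws $\mu_v^0$, and integers $\ell$ and $T$. Let $J$ be uniform on $\{0,1\}^\ell$, and let $\beta=(\beta_i)$ be random bits that may depend on $J$ arbitrarily. Independently, let $W=1$ with probability $\lambda$, and $W=0$ otherwise. Given $(W,J,\beta)$, the following items are independent.

* Each *group* $j\in\{0,1\}^\ell$ has a copy of each base item $v$. The copy has law $\mu^0_v$ if $W=1$ or $j=J$, and is null otherwise.
* Each bit $\beta_i$ has $T$ *hints*. A hint shows $\beta_i$ with probability $\frac1{1+\lambda}=\frac12+\eta$, and shows $1-\beta_i$ otherwise.

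The utility ignores hints, identifies copies with their originals, and applies the base utility.

This prior has $\lambda(\mathcal D)\ge\lambda$. Indeed, the law of an item given other items is a mixture of its laws given $(W,J,\beta)$. For a copy, a state $o\ne\bot$ thus has conditional probability at most $\mu_v^0(o)$ and marginal probability at least $\lambda\mu_v^0(o)$. For a hint, both probabilities lie in $[\frac\lambda{1+\lambda},\frac1{1+\lambda}]$.

By Hoeffding's inequality, the majority of the hints for a bit fails to equal that bit with probability at most $e^{-2T\eta^2}$.

*Proof of the lower bound in Theorem 2:* Take any independent base instance with constraint in $\mathcal C$, with $m$ items and values $\mathrm{OPT}_0$ and $\mathrm{NA}_0$. Let $\beta$ be the digits of $J$. Make the copies of each item parallel, and make the hints free.

An adaptive policy can read all hints, estimate $J$, and run the optimal base policy in the estimated group. Therefore
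$$\mathrm{OPT}\ge(1-\ell e^{-2T\eta^2})\,\mathrm{OPT}_0.$$

A fixed feasible sequence meets at most $m$ groups. Given $(W,J)$, its expected utility is at most $\mathrm{NA}_0$. Its utility is zero if $W=0$ and it misses group $J$. Therefore
$$\mathrm{NA}\le(\lambda+m2^{-\ell})\,\mathrm{NA}_0.$$
Let $T\to\infty$ and then $\ell\to\infty$, and take the supremum over base instances. $\square$

### 6.3. Consequences

We need one family of base instances. Given a set system $\mathcal S$ on a universe $U$, a probability $q$ and a budget $B$, the *coverage base* has $B$ items for each $Z\in\mathcal S$. Each of these items covers $Z$ with probability $q$ and is otherwise null. The utility is the covered fraction of $U$.

**Corollary 2.** *Over priors with $\lambda(\mathcal D)\ge\lambda$, the worst adaptivity gap is exactly $2/\lambda$ for prefix-closed constraints. It is exactly $\frac e{(e-1)\lambda}$ both for matroids and for cardinality constraints.*

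*Proof:* Theorem 1.1 of Bradac et al. (2019) states that the gap for independent multi-state items under prefix-closed constraints is exactly $2$. The first claim follows from Theorem 2.

By Corollary 1, it remains to prove the lower bound for cardinality constraints. Asadpour and Nazerzadeh (2016) prove it for $\lambda=1$, and we adapt their example. Apply Definition 3 to the coverage base on $k$ singletons, with $\beta$ the digits of $J$, $q=1/k$, and $B=\lceil(1+\epsilon)k^2\rceil+\ell T$. Allow any $B$ picks.

An adaptive policy estimates $J$. In that group, it tries each singleton until it succeeds and then moves to the next. By the law of large numbers, its value is at least $1-\ell e^{-2T\eta^2}-o(1)$ as $k\to\infty$.

Given $W=1$, a fixed set has value at most $1-(1-q)^{B/k}$, by concavity. Given $W=0$, it has at most $qB2^{-\ell}$ successful copies in expectation. Hence
$$\mathrm{NA}\le\lambda(1-e^{-1-\epsilon})+(1+\epsilon)2^{-\ell}+o(1).$$
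Let $k$, $T$ and $\ell$ tend to infinity in this order, and then let $\epsilon\to0$. $\square$

These values do not rely on exempting $\bot$ in Definition 1. In the coverage base and in the tight example of Bradac et al., every item is null with probability tending to $1$. The resulting hidden-group priors therefore satisfy the defining inequality for $o=\bot$ as well. The same holds in Section 7.

The next result shows that the loss of $1/\lambda$ occurs for every prior, once independent copies of it are allowed.

**Theorem 3.** *Fix any prior $\mathcal D$. Let $\Gamma(\mathcal D)$ be the supremum of the adaptivity gap over all $n$, all utilities and all prefix-closed constraints on $n$ independent copies of $\mathcal D$. Then*
$$\frac1{\lambda(\mathcal D)}\le\Gamma(\mathcal D)\le\frac2{\lambda(\mathcal D)}.$$
*The lower bound needs only an additive utility and a partition matroid.*

*Proof:* Taking independent copies does not change $\lambda(\mathcal D)$, so Corollary 2 gives the upper bound.

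Let $v,o,V,\phi_V$ attain the minimum in Definition 1. Allow at most one of the $n$ versions of $v$ to be picked, and make all other items free. Pay one unit for a picked version of $v$ in state $o$. Then $\mathrm{NA}=\mu_v(o)$.

An adaptive policy inspects $V$ in every copy and picks $v$ in a copy that shows $\phi_V$. Such a copy exists with probability tending to $1$. The value of the policy therefore tends to $\Pr[\Phi_v=o\mid\Phi_V=\phi_V]=\mu_v(o)/\lambda(\mathcal D)$. $\square$

Consequently, a family of priors closed under independent products has bounded adaptivity gap if and only if $\lambda(\mathcal D)$ is bounded away from zero on the family.

## 7. Hardness of SSMDI for Adaptive Policies

Corollary 2 leaves open whether an efficient adaptive policy can recover the factor $\lambda$. We show that it cannot.

**Theorem 4.** *Fix a rational $\lambda\in(0,1)$ and a sufficiently small $\epsilon>0$. It is NP-hard to distinguish*
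$$\mathrm{OPT}\ge1-3\epsilon\qquad\text{from}\qquad\mathrm{OPT}\le\lambda(1-1/e)+5\epsilon$$
*on instances with $\lambda(\mathcal D)\ge\lambda$, a cardinality constraint, a coverage utility in $[0,1]$, and two states per item. In these instances, $\mathcal D$ can be sampled and $g$ can be evaluated in polynomial time. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time adaptive policy guarantees a constant ratio above $\lambda(1-1/e)$.*

*Proof:* We use two known results.

* **Nearest codeword** (Dinur et al. 2003, strengthening Arora et al. 1997). Given $a_1,\dots,a_n,b\in\mathbb F_2^n$ with $b\neq0$, and $1\le s\le n$, it is NP-hard to distinguish two cases. In the *yes* case, $b$ is a sum of at most $s$ of the $a_i$. In the *no* case, $b$ is not in the span of any set of at most $s\log^2n$ of them. This is the parity-check form of the problem, and the known gap is as large as $n^{\Omega(1/\log\log n)}$.
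* **Maximum coverage** (Feige 1998). Given a set system $(U,\mathcal S)$ and $k$, it is NP-hard to distinguish whether $k$ sets cover $U$ or every $k$ sets cover at most a fraction $\theta=1-1/e+\epsilon$ of it.

*Construction.* Start with a nearest codeword instance. Its yes condition is an NP statement. Feige's reduction therefore produces a coverage instance of size $\mathrm{poly}(n)$ with the same answer. We may assume that $1/\epsilon\ge3$ is an integer. We may also assume that $n$ is large and $k\ge\epsilon^{-3}$, since exhaustive search handles the other cases. Set
$$\ell=\lceil2\log_2(kn^2)\rceil,\quad T=\Bigl\lceil\frac{\ln(ks\ell/\epsilon)}{2\eta^2}\Bigr\rceil,\quad q=\frac\epsilon{s\ell T},\quad B=\frac{(1+2\epsilon)k}q.$$
Both $\ell$ and $T$ are $O(\log n)$, and $B=(1/\epsilon+2)ks\ell T$. For large $n$, it follows that
$$B\le\epsilon\,2^{\ell/2},\qquad B\le\tfrac\ell2\,ks\log^2n.\tag{4}$$

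We hide $J$ using linear secret sharing from span programs (Karchmer and Wigderson 1993). Draw independent uniform vectors $x_{h,r}\in\mathbb F_2^n$ for $h\in[\ell]$ and $r\in[k]$, and put
$$J_h=\sum_{r=1}^k\langle b,x_{h,r}\rangle,\qquad\beta_{h,r,i}=\langle a_i,x_{h,r}\rangle,$$
with arithmetic in $\mathbb F_2$. Apply Definition 3 with this $(J,\beta)$ to the coverage base for $(\mathcal S,q,B)$, and allow any $B$ picks. The instance has polynomial size, and $g$ is computed by enumerating $(W,J)$.

*Yes case.* For every $(h,r)$, read all hints for the at most $s$ indices $i$ whose vectors sum to $b$. This takes at most $ks\ell T=\epsilon k/q$ picks. It recovers $J$ except with probability $ks\ell e^{-2T\eta^2}\le\epsilon$.

In group $J$, try each of the $k$ covering sets until it succeeds. We need $k$ successes in $(1+\epsilon)k/q$ trials. By Chebyshev's inequality, this fails with probability at most $(1+\epsilon)/(\epsilon^2k)\le2\epsilon$. Thus $\mathrm{OPT}\ge1-3\epsilon$.

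*No case, $W=1$.* Fix a deterministic policy. Its number of successful copies is stochastically dominated by $Y\sim\mathrm{Bin}(B,q)$. Any $t$ sets cover at most a fraction $\theta\max(1,t/k)$, as one sees for $t>k$ by keeping $k$ of them at random. Moreover,
$$\mathbb E[\max(1,Y/k)]\le\frac{\mathbb E[Y]+\sqrt{\mathrm{Var}\,Y}}k\le1+3\epsilon.$$
The conditional expected utility is therefore at most $\theta(1+3\epsilon)\le1-1/e+4\epsilon$.

*No case, $W=0$.* The utility is zero unless the policy picks a copy in group $J$. All copies picked before that moment are null. To bound the probability of this event, we may therefore let every copy report $\bot$.

Condition on which hints are flipped; this is independent of the vectors $x_{h,r}$. The run is now a decision tree that queries at most $B$ bits of $\beta$. Each leaf determines the at most $B$ groups in which copies were picked.

Given a leaf, the vectors $x_{h,r}$ are independent, and each is uniform on the affine subspace fixed by its queried bits. If at most $s\log^2n$ bits of block $(h,r)$ were queried, then $b$ is outside the span of the corresponding $a_i$. In that case $\langle b,x_{h,r}\rangle$ is uniform, and so is $J_h$.

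A digit $J_h$ can thus be non-uniform only if its blocks received more than $ks\log^2n$ queries in total. By (4), at least $\ell/2$ digits of $J$ remain independent and uniform. The policy meets group $J$ with probability at most $B2^{-\ell/2}\le\epsilon$.

Combining the two values of $W$ gives
$$\mathrm{OPT}\le\lambda(1-1/e+4\epsilon)+\epsilon\le\lambda(1-1/e)+5\epsilon.$$

Finally, suppose a polynomial-time policy guarantees a constant ratio above $\lambda(1-1/e)$. For small enough $\epsilon$, running it on samples from $\mathcal D$ distinguishes the two cases with bounded error. $\square$

## 8. Conclusion

The degree of independence for additive utilities determines the worst-case price of dependence for all monotone submodular utilities. Dependence multiplies the adaptivity gap of every closed class by exactly $1/\lambda$. For matroid and cardinality constraints, it multiplies the best polynomial-time ratio by exactly $\lambda$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Two questions remain. Theorem 3 locates the price of an individual prior only within a factor of two. Also, Lemma 1 uses monotonicity, and we do not know whether an exact reduction exists for non-monotone utilities.
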